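# Folded cut approximation for high-dimensional stochastic programming: optimal sample size in polynomial time for nonsmooth problems with general constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a convex stochastic program (SP) in $p$ variables that has an optimal or nearly optimal solution $\mathbf u$ with $s$ nonzero entries. We give a polynomial-time scheme that comes within $\epsilon$ of the cost of $\mathbf u$ using, up to lower-order terms, $O((\sigma+\Delta)^2 s\ln(p/s)/\epsilon^2)$ scenarios. Here $\sigma$ is the noise level of the sampled cost values, and $\Delta$ is the largest increase of the expected cost on the $s$-dimensional box between $\mathbf 0$ and $2\mathbf u$. The costs may be nonsmooth, the constraints may be arbitrary convex ones, and no form of strong convexity is assumed. The Lipschitz constant and the radius of the feasible region enter only through an iterated logarithm. The bound is minimax optimal when $\Delta$ is of the order of $\sigma$, a regime that includes two-stage capacity planning with bounded recourse cost. We also prove that local solutions of a penalized sample average approximation cannot have such a guarantee. For every penalty, convex or not, there is a two-stage linear program with $s=1$ on which some local solution has constant error unless the sample size is linear in $p$.

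**Keywords** Stochastic programming · Sample complexity · Sparsity · Nonsmooth recourse · Multiplicative updates

**Mathematics Subject Classification** 90C15 · 90C25 · 90C60 · 62C20

## 1 Introduction

This paper concerns the stochastic programming (SP) problem

$$\min_{\mathbf x\in\mathcal X}\{F(\mathbf x):=\mathbb E[f(\mathbf x,W)]\},\tag{1}$$

where $W$ is a random vector, $f(\cdot,W)$ is convex, and $\mathcal X\subseteq[0,R]^p$ is closed and convex. Let $\mathbf x^{\min}$ be a minimizer. We suppose that some $\mathbf u\in\mathcal X$ with at most $s$ nonzero entries, $1\le s\le p$, satisfies

$$F(\mathbf u)-F(\mathbf x^{\min})\le\hat\varepsilon.\tag{2}$$

Neither $\mathbf u$ nor its support $\mathcal S$ is known.

The sample average approximation (SAA) minimizes $F_n(\mathbf x):=\frac1n\sum_{j=1}^n f(\mathbf x,W^j)$ for independent copies $W^j$ of $W$. If cost values have subgaussian noise of level $\sigma$, the classical sample size for accuracy $\epsilon$ is $\sigma^2p/\epsilon^2$, times a logarithm involving $R$ and the Lipschitz constant $L$ [23]. Knowledge of $\mathcal S$ would replace $p$ by $s$. Trying every support costs only a further factor $\ln p$ in samples, but it requires $\binom ps$ solves. The question is how close a tractable method can come to this benchmark.

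Liu, Wang, Yao, Li and Ye [16] approached the question by adding a folded concave penalty to $F_n$. For suitable local solutions of this regularized SAA (RSAA), they proved that

$$n\gtrsim\frac{s^{2.5}}{\epsilon^4}\Big(\ln\frac p\epsilon\Big)^2\tag{3}$$

samples suffice at a fixed confidence level. They reached the order $s\epsilon^{-2}\ln(p/\epsilon)$ when $F$ is also strongly convex and the nonzero entries of the solution are large. Their analysis requires coordinate-wise constraints, and they left the removal of this restriction open. It also requires twice differentiable costs, and the constant in (3) is polynomial in a bound on the second derivatives in all $p$ coordinates. Two-stage linear programs are therefore excluded.

Stochastic mirror descent [18] handles nonsmooth costs, but its sample size grows with the square of a bound on the subgradients. That bound may be very large even when the costs are not. Take

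$$f(\mathbf x,W)=\tfrac14\|\mathbf x\|_1+\tfrac14x_1+\Big(1-x_1-\tfrac{p-1}{4}\,x_W\Big)_+,\qquad W\text{ uniform on }\{2,\dots,p\},\tag{4}$$

on $[0,1]^p$. Here a unit of demand can be met by a flexible resource $x_1$ or by a dedicated resource $x_W$. The recourse cost lies in $[0,1]$ and the first unit vector is optimal. Yet the subgradients are of order $p$, so the mirror descent bound is of order $p^2$ or more.

We propose a scheme, the *folded cut approximation* (FCA), that avoids both difficulties. Let $\Delta$ be a number such that

$$\max\{F(\mathbf x):\mathbf 0\le\mathbf x\le2\mathbf u\}-F(\mathbf u)\le\Delta .\tag{5}$$

This quantity concerns only the $s$-dimensional problem that one would solve if $\mathcal S$ were known. We show that the FCA finds a feasible point of cost at most $F(\mathbf u)+2\epsilon$, with probability at least $1-\alpha$, from

$$n\gtrsim\frac{(\sigma+\Delta)^2}{\epsilon^2}\Big(s\ln\frac{4Kp}{s}+\ln\frac{\sigma+\Delta}{\alpha\epsilon}\Big),\qquad K\asymp\ln\Big(2+\frac{LR}{\sigma+\Delta}\Big),\tag{6}$$

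samples, apart from a term of lower order in $1/\epsilon$. It solves at most one deterministic convex program per sample. On example (4), its sample size is polylogarithmic in $p$. Table 1 compares the FCA with the bounds of [16] in the parameters used there.

**Table 1** Sufficient sample sizes for accuracy $\epsilon$ at a fixed confidence level when $\hat\varepsilon=0$

| Scheme | $n\gtrsim$ | Nonconvex global solve | Smooth $f$ | Coordinate-wise constraints | $F$ strongly convex | Large nonzero entries |
|---|---|---|---|---|---|---|
| SAA [23] | $\frac p{\epsilon^2}\ln\frac1\epsilon$ | × | × | × | × | × |
| RSAA [16] | $\frac s{\epsilon^3}(\ln\frac p\epsilon)^{1.5}$ | ✓ | ✓ | ✓ | × | × |
| RSAA [16] | $\frac{s^{2.5}}{\epsilon^4}(\ln\frac p\epsilon)^{2}$ | × | ✓ | ✓ | × | × |
| RSAA [16] | $\frac{s^{1.5}}{\epsilon^3}(\ln\frac p\epsilon)^{1.5}$ | × | ✓ | ✓ | ✓ | × |
| RSAA [16] | $\frac s{\epsilon^2}\ln\frac p\epsilon$ | × | ✓ | ✓ | ✓ | ✓ |
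| FCA (Theorem 2) | $\big(\frac s{\epsilon^2}+\frac{s\sqrt{s+\ln p}}{\epsilon}\big)\ln\frac p\epsilon$ | × | × | × | × | × |

A ✓ marks a requirement. We suppress polynomial factors in $\sigma$, $R$ and the Lipschitz constant on the support, logarithmic factors in $L$, and the curvature constants of the RSAA. The first two rows also hold for nonconvex $f$. The last row requires $f$ to be defined on a box containing $\mathcal X$ and $2\mathbf u$.

Two lower bounds complement (6). First, no method can improve on the order $s\ln(p/s)/\epsilon^2$ when $\sigma$ and $\Delta$ are constants. Second, leaving the penalized SAA is necessary. For any lower semicontinuous penalty, separable or not, there is an instance with $s=1$ and bounded recourse on which the penalized SAA has a poor local solution whenever $n\le(p-1)/96$.

Later work on folded concave penalties [17] obtained excess risks of order $n^{-1/3}$ for smooth costs and $n^{-1/4}$ for a structured class of nonsmooth costs. Convex regularization [15] and budget constraints [4] also give suboptimality bounds that are insensitive to the dimension. Like mirror descent, they depend polynomially on Lipschitz constants or on moments of the subgradients; lower bounds for Lipschitz classes are in [1]. Faster rates for sparse problems are known under strong convexity or related growth conditions [2, 6, 8, 11]. We know of no earlier polynomial-time method for general convex SP whose sample size is linear in $s$, logarithmic in $p$, and free of polynomial dependence on bounds for the derivatives.

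The FCA borrows from online learning. Its update is the Prod rule of Cesa-Bianchi, Mansour and Stoltz [5], without normalization as in Winnow [14], and in the dual averaging form of [19]. Orseau, Lattimore and Legg [20] observed that Prod tolerates the unbounded gradients of the logarithmic loss. The closest sample size bound is that of Sabato et al. [21], who obtain linear dependence on the sparsity for the hinge loss with bounded nonnegative features. Our initial weights follow theirs. Scale-invariant algorithms [13] adapt to unknown coordinate scales, but they rely on linear models whose features are seen before each decision. Geometric grids of scales and a final validation step [9] are standard devices. What is new here is an analysis that replaces every use of a gradient bound by cost values, at $\mathbf u$, at points of the box in (5), and on the coordinate axes. The screening rule and step size of the FCA are designed for that purpose. Our negative result uses sample-specific coordinates, an idea from [22]. Feldman [7] proved a lower bound linear in $p$ for the $\ell_1$ penalty, whereas ours covers all penalties.

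Section 2 states the assumptions and the scheme. Section 3 gives the major results, and Sect. 4 proves them. Section 5 treats computation, and Sect. 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$th unit vector, and $\circ$ for the entrywise product. The subgaussian norm of a random variable $Y$ is $\|Y\|_\psi:=\inf\{c>0:\mathbb E\exp(Y^2/c^2)\le2\}$. The constants $c_1,c_2,\dots$ are universal.

## 2 Settings and the approximation scheme

### 2.1 Assumptions

Let $\mathbb H:=[0,R]^p$ and $\mathbb B:=\{\mathbf x:\mathbf 0\le\mathbf x\le2\mathbf u\}$. Denote the noise by $\nu(\mathbf x,W):=f(\mathbf x,W)-F(\mathbf x)$.

**Assumption A** The function $f$ is defined on $\mathbb H$, which contains both $\mathcal X$ and $\mathbb B$, and the following hold.

A.1 There is $\sigma>0$ such that $\mathbb E\exp(\lambda\nu(\mathbf x,W))\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$, whenever $\mathbf x$ lies in $\mathcal X$, in $\mathbb B$, or on a coordinate axis of $\mathbb H$.

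A.2 Almost surely, $f(\cdot,W)$ is convex and $L(W)$-Lipschitz on $\mathbb H$, where $\|L(W)\|_\psi\le L$.

A.3 Inequality (5) holds.

The noise and Lipschitz conditions are of the kind used for the classical SAA and in [16]. Assumption A.3 only names a constant. The box $\mathbb B$ need not be feasible. Variables of either sign are covered by splitting them into positive and negative parts.

For a sampled $W$, we can evaluate $f(\cdot,W)$ on $\mathbb H$ and obtain a subgradient relative to $\mathbb H$ of norm at most $L(W)$. Such subgradients exist by A.2. All selections are assumed measurable.

Our most general bound involves the local variation

$$\Lambda(W):=\max\{f(\mathbf u+\boldsymbol\xi\circ\mathbf u,W)-f(\mathbf u,W):\|\boldsymbol\xi\|\le1\},\tag{7}$$

which depends only on the values of $f$ on $\mathbb B$.

**Condition B** Let $V\ge\max\{\sigma,\|\Lambda(W)\|_\psi\}$, $0<\epsilon\le V$ and $0<\alpha<1$. For a sufficiently large $c_1\ge2$, the parameters are

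$$K:=\lceil\log_2(2+LR/V)\rceil,\qquad\rho_k:=2^{-k}R\quad(k=1,\dots,K),$$

$$\theta:=c_1\Big(\frac{V^2}\epsilon+\Delta+\sigma\sqrt{\ln\frac{eKp}\alpha}\Big),\qquad\eta:=\frac1{50\theta},\qquad\delta:=\eta\rho_KV,$$

$$T:=\Big\lceil\frac2{\eta\epsilon}\Big(5s\ln\frac{4Kp}s+\ln\frac4\alpha\Big)\Big\rceil,\qquad m:=\Big\lceil\frac{8\sigma^2}{\epsilon^2}\ln\frac{8T}\alpha\Big\rceil .$$

These choices imply

$$\rho_KL\le V,\qquad\max\{\epsilon,\sigma,V,2\Delta\}\le\theta.\tag{8}$$

### 2.2 The folded cut approximation

The scheme writes each variable as a combination of $K$ lot sizes $\rho_1,\dots,\rho_K$. It uses $n=1+T+m$ independent scenarios.

*Step 1 (screening).* Draw $W^0$ and retain the pairs

$$\mathcal A:=\{(i,k):f(\rho_k\mathbf e_i,W^0)-f(\mathbf 0,W^0)\le3\theta\}.$$

For $\mathbf z\in\mathbb R^{\mathcal A}$, let $\mathbf A\mathbf z:=\sum_{(i,k)\in\mathcal A}z_{ik}\rho_k\mathbf e_i$. Put $\mathcal Z:=\{\mathbf z\in[0,4]^{\mathcal A}:\mathbf A\mathbf z\in\mathcal X\}$ and $w^1_{ik}:=s/(Kp)$. If $\mathcal Z$ is empty, set $\mathbf x^1,\dots,\mathbf x^T$ equal to a fixed feasible point and go to Step 3.

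*Step 2 (cuts).* For $t=1,\dots,T$, let $\mathbf z^t$ be the solution of the master problem

$$\min_{\mathbf z\in\mathcal Z}\Big\{\psi_t(\mathbf z):=\sum_{(i,k)\in\mathcal A}z_{ik}\Big(\ln\frac{z_{ik}}{w^t_{ik}}-1\Big)\Big\},\tag{9}$$

with $0\ln0=0$. Compute any $\mathbf x^t\in\mathcal X$ with $\|\mathbf x^t-\mathbf A\mathbf z^t\|\le\delta$. Then draw $W^t$, obtain a subgradient $\mathbf g^t$ of $f(\cdot,W^t)$ at $\mathbf x^t$, and set

$$\frac1{\tau_t}:=\max\Big\{\frac1\eta,\ 2\max_{(i,k)\in\mathcal A}\rho_kg^t_i\Big\},\qquad w^{t+1}_{ik}:=w^t_{ik}\,(1-\tau_t\rho_kg^t_i).\tag{10}$$

*Step 3 (selection).* Draw $m$ further scenarios. Return the point $\mathbf x^*\in\{\mathbf x^1,\dots,\mathbf x^T\}$ with the smallest average cost on them.

Every factor in (10) is at least $1/2$, but there is no upper limit on it. The master objective is $\psi_1$ plus a sum of sampled cuts whose coefficients have been passed through $y\mapsto-\ln(1-y)$. This map nearly preserves small coefficients and compresses large marginal savings to a logarithmic scale. We call such cuts *folded*.

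## 3 Major results

Proposition 1 is a general estimate for the FCA, and Theorems 1 and 2 specialize it. Theorems 3 and 4 are the two lower bounds.

### 3.1 Sample size estimates for the FCA

**Proposition 1** *Under Assumption A and Condition B, with probability at least $1-\alpha$ the FCA returns $\mathbf x^*\in\mathcal X$ with*

$$F(\mathbf x^*)\le F(\mathbf u)+2\epsilon\le F(\mathbf x^{\min})+2\epsilon+\hat\varepsilon.\tag{11}$$

*Its sample size satisfies*

$$n\le c_2\Big[\frac{V^2}{\epsilon^2}+\frac{\Delta+\sigma\sqrt{\ln(eKp/\alpha)}}{\epsilon}\Big]\Big[s\ln\frac{4Kp}s+\ln\frac V{\alpha\epsilon}\Big].\tag{12}$$

*Proof* See Sect. 4.2.3. □

**Theorem 1** *Let Assumption A hold, and let $0<\epsilon\le\sigma+\Delta$ and $0<\alpha<1$. The FCA with $V=6(\sigma+\Delta)$ achieves (11) with probability at least $1-\alpha$, and*

$$n\le c_3\Big[\frac{(\sigma+\Delta)^2}{\epsilon^2}+\frac\sigma\epsilon\sqrt{\ln\frac{eKp}\alpha}\Big]\Big[s\ln\frac{4Kp}s+\ln\frac{\sigma+\Delta}{\alpha\epsilon}\Big].\tag{13}$$

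*Proof* Lemma 3(a) below shows that this $V$ is admissible in Condition B. Apply Proposition 1 and note that $\Delta/\epsilon\le(\sigma+\Delta)^2/\epsilon^2$. □

The next statement uses the Lipschitz constant on the support, as in [16].

**Theorem 2** *Let A.1 and A.2 hold with $\mathbb B\subseteq\mathbb H$. Suppose that $f(\cdot,W)$ is $L_{\mathcal S}(W)$-Lipschitz on $\mathbb B$, where $\|L_{\mathcal S}(W)\|_\psi\le L_{\mathcal S}$. Put $V=\sigma+L_{\mathcal S}R$ and $\Delta=L_{\mathcal S}R\sqrt s$. For $0<\epsilon\le V$ and $0<\alpha<1$, the FCA achieves (11) with probability at least $1-\alpha$, and*

$$n\le c_4\Big[\frac{V^2}{\epsilon^2}+\frac V\epsilon\sqrt{s+\ln\frac{eKp}\alpha}\Big]\Big[s\ln\frac{4Kp}s+\ln\frac V{\alpha\epsilon}\Big].$$

*Proof* If $\|\boldsymbol\xi\|\le1$, then $\|\boldsymbol\xi\circ\mathbf u\|\le R$. Hence $\Lambda(W)\le L_{\mathcal S}(W)R$. Every point of $\mathbb B$ is within distance $R\sqrt s$ of $\mathbf u$, and $\mathbb EL_{\mathcal S}(W)\le L_{\mathcal S}$, so (5) holds. Apply Proposition 1. □

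**Corollary 1** *Let $f(\mathbf x,W)=\mathbf c^\top\mathbf x+Q(\mathbf x,W)$ satisfy A.2, where $\mathbf c\ge\mathbf 0$ and $0\le Q\le B$ on $\mathbb H\supseteq\mathbb B$. If $F(\mathbf u)\le F(\mathbf 0)$, then Theorem 1 applies with $\sigma=B/2$ and $\Delta=2B$.*

*Proof* Hoeffding's lemma gives A.1. Moreover, $\mathbf c^\top\mathbf u\le F(\mathbf u)\le F(\mathbf 0)\le B$. Thus $F(\mathbf x)-F(\mathbf u)\le\mathbf c^\top\mathbf u+B\le2B$ on $\mathbb B$. □

*Remark 1* Corollary 1 covers the two-stage capacity planning model

$$Q(\mathbf x,W)=\min\{\mathbf q^\top\mathbf y:\mathbf C\mathbf y\ge\mathbf h-\mathbf E\mathbf x,\ \mathbf y\ge\mathbf 0\},$$

with random data $W=(\mathbf q,\mathbf C,\mathbf h,\mathbf E)$, where $\mathbf q$ and $\mathbf E$ are entrywise nonnegative and $Q(\mathbf 0,W)\le B$. Indeed, $Q(\cdot,W)$ is then convex, nonnegative and nonincreasing on the whole orthant. The leading term of the sample size is $(B/\epsilon)^2s\ln(4Kp/s)$, for any convex first-stage constraints. The sizes of $\mathbf E$ and of the dual multipliers affect only $\ln K$.

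*Remark 2* In Theorem 2 the first term in the first bracket dominates once $\epsilon\le V/\sqrt{s+\ln(eKp/\alpha)}$. In that range the most favorable rate of [16] holds without smoothness, strong convexity, large nonzero entries or coordinate-wise constraints. The sample size also does not depend on $\hat\varepsilon$. Read as a statement on M-estimation, Theorem 1 gives an excess risk of order $(\sigma+\Delta)\sqrt{s\ln p/n}+\hat\varepsilon$, up to lower-order terms, for any convex loss satisfying Assumption A.

### 3.2 Lower bounds

Let $\mathcal C(p,s)$ be the class of instances with $\mathcal X=[0,1]^p$ and $\hat\varepsilon=0$ that satisfy Assumption A with $R=2$, $\sigma=1/2$, $\Delta=2$ and $L=2p$.

**Theorem 3** *Let $p\ge4s$, $0<\epsilon\le1/16$ and $n\le s\ln\lfloor p/s\rfloor/(1024\,\epsilon^2)$. For every method that uses $n$ scenarios, there is an instance in $\mathcal C(p,s)$ on which its output has suboptimality greater than $\epsilon$ with probability at least $1/7$.*

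*Proof* See Sect. 4.2.4. □

*Remark 3* On $\mathcal C(p,s)$ we have $K=O(\ln p)$. Take $\alpha=1/8$, and suppose in addition that $s\le p/\ln p$ and $(s/p)^s\le\epsilon\le(\ln p)^{-1/2}$. Theorems 1 and 3 then show that the optimal sample size is $\Theta(s\ln(p/s)/\epsilon^2)$ and that the FCA attains it. When $\Delta$ is much larger than $\sigma$, enumerating the supports needs fewer samples than (13). The evidence in [12] for ill-conditioned sparse regression suggests that polynomial-time methods must pay some such price. We do not prove this.

**Theorem 4** *Let $1\le n\le(p-1)/96$. Let $\Phi:[0,1]^p\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$. There is a two-stage linear program in $\mathcal C(p,1)$ for which, with probability one, $F_n+\Phi$ has a local minimizer $\mathbf x^*$ on $[0,1]^p$ satisfying*

$$(F_n+\Phi)(\mathbf x^*)\le(F_n+\Phi)(\mathbf 0)\qquad\text{and}\qquad F(\mathbf x^*)-F(\mathbf x^{\min})>\tfrac1{16}.\tag{14}$$

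*If $\Phi$ is convex, then $\mathbf x^*$ is a global minimizer.*

*Proof* See Sect. 4.2.5. □

*Remark 4* The first inequality in (14) is the condition that [16] imposes on local solutions. Hence no choice of penalty extends the guarantee for those solutions to $\mathcal C(p,1)$. On the same class, the FCA reaches any fixed accuracy and confidence from $O((\ln p)^{3/2})$ samples. The penalty in Theorem 4 may depend on $n$, $p$ and the constants of the class. Penalties chosen from the instance or the sample are not covered.

## 4 Technical proofs

Section 4.1 collects three elementary lemmas. Section 4.2 contains the main arguments.

### 4.1 Some preliminary results

At every point covered by A.1, the standard subgaussian bounds give

$$\mathbb P[|\nu(\mathbf x,W)|>\theta]\le2e^{-\theta^2/(2\sigma^2)},\qquad\|\nu(\mathbf x,W)\|_\psi\le2\sigma.\tag{15}$$

For two such points, the Cauchy–Schwarz inequality gives

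$$\mathbb E\exp\big(\lambda[\nu(\mathbf x,W)-\nu(\mathbf x',W)]\big)\le e^{2\lambda^2\sigma^2}.\tag{16}$$

**Lemma 1** *For $y\le1/2$ and $v\ge0$,*

$$-v\ln(1-y)\le vy+\ln\cosh(vy)+2y^2\,\mathbf 1\{v<2\}.$$

*Proof* The function $y+y^2+\ln(1-y)$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)$. It is therefore nonnegative for $y\le1/2$, which settles the case $v<2$.

For $v=2$ we must show that $h(y):=\ln\frac{1+e^{4y}}2+2\ln(1-y)$ is nonnegative. The derivative $h'(y)$ has the sign of $1-2y-e^{-4y}$. This function is concave, vanishes at $0$, and has slope $2$ there. So $h$ decreases on $(-\infty,0]$, and on $[0,1/2]$ it first increases and then possibly decreases. It remains to note that $h(0)=0$ and $h(1/2)=\ln\frac{1+e^2}8>0$.

For $v>2$, multiply the inequality for $v=2$ by $v/2$. Since $\ln\cosh$ is convex and vanishes at $0$, we have $\frac v2\ln\cosh(2y)\le\ln\cosh(vy)$. □

For a sign vector $\boldsymbol\xi\in\{-1,1\}^p$, define

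$$M_{\boldsymbol\xi}(W):=\max\{f(\mathbf u+\boldsymbol\xi\circ\mathbf u,W),\,f(\mathbf u-\boldsymbol\xi\circ\mathbf u,W)\}-f(\mathbf u,W).$$

This quantity is nonnegative by convexity. We write $\mathbb E_{\boldsymbol\xi}$ for the average over all sign vectors.

**Lemma 2** *Fix $W$. Let $\ell$ be an affine function with slope $\mathbf g$ such that $\ell\le f(\cdot,W)$ on $\mathbb H$, and put $D:=f(\mathbf u,W)-\ell(\mathbf u)\ge0$. Then:*

(a) $|\langle\mathbf g\circ\mathbf u,\boldsymbol\xi\rangle|\le M_{\boldsymbol\xi}(W)+D$ *for every sign vector $\boldsymbol\xi$;*

(b) $\|\mathbf g\circ\mathbf u\|\le\Lambda(W)+D$;

(c) $\rho g_i\le f(\rho\mathbf e_i,W)+f(2\mathbf u,W)-2f(\mathbf u,W)+2D$ *for all $i$ and all $\rho\in[0,R]$.*

*Proof* For $\|\boldsymbol\xi\|_\infty\le1$, the inequality $\ell\le f(\cdot,W)$ at $\mathbf u+\boldsymbol\xi\circ\mathbf u\in\mathbb B$ reads

$$\langle\mathbf g\circ\mathbf u,\boldsymbol\xi\rangle-D\le f(\mathbf u+\boldsymbol\xi\circ\mathbf u,W)-f(\mathbf u,W).\tag{17}$$

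Applying it to $\pm\boldsymbol\xi$ gives (a), and maximizing over $\|\boldsymbol\xi\|\le1$ gives (b). Part (c) follows from $\rho g_i=\ell(\rho\mathbf e_i)-\ell(\mathbf 0)=\ell(\rho\mathbf e_i)+\ell(2\mathbf u)-2\ell(\mathbf u)$. □

**Lemma 3** *Let Assumption A hold.*

(a) $\|\Lambda(W)\|_\psi\le6(\sigma+\Delta)$.

(b) *Under Condition B,* $\ \mathbb P[\mathbb E_{\boldsymbol\xi}e^{\eta M_{\boldsymbol\xi}(W)}>6/5]\le2e^{-\theta^2/(2\sigma^2)}$.

*Proof* By (5), we have $0\le M_{\boldsymbol\xi}\le\Delta+N_{\boldsymbol\xi}$, where

$$N_{\boldsymbol\xi}:=\max_\pm\nu(\mathbf u\pm\boldsymbol\xi\circ\mathbf u,W)-\nu(\mathbf u,W).$$

(a) Let $\ell$ support $f(\cdot,W)$ at a point where the maximum in (7) is attained. Then (17) is an equality at that point, so $\Lambda(W)\le\|\mathbf g\circ\mathbf u\|-D$. By Lemma 2(a) and the triangle inequality,

$$\|\mathbf g\circ\mathbf u\|=\big(\mathbb E_{\boldsymbol\xi}\langle\mathbf g\circ\mathbf u,\boldsymbol\xi\rangle^2\big)^{1/2}\le\big(\mathbb E_{\boldsymbol\xi}M_{\boldsymbol\xi}^2\big)^{1/2}+D.$$

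Hence $\Lambda(W)^2\le\mathbb E_{\boldsymbol\xi}M_{\boldsymbol\xi}^2$. For each $\boldsymbol\xi$, (15) gives $\|M_{\boldsymbol\xi}\|_\psi\le\Delta/\sqrt{\ln2}+6\sigma\le c:=6(\sigma+\Delta)$. Jensen's inequality now yields $\mathbb E\exp(\Lambda^2/c^2)\le\mathbb E_{\boldsymbol\xi}\mathbb E\exp(M_{\boldsymbol\xi}^2/c^2)\le2$.

(b) Put $\lambda:=\theta/(2\sigma^2)$, which is at least $\eta$ by (8). Markov's inequality, Jensen's inequality for the power $\lambda/\eta$, and (16) give

$$\mathbb P\big[\mathbb E_{\boldsymbol\xi}e^{\eta N_{\boldsymbol\xi}}>e^{2\eta\theta}\big]\le e^{-2\lambda\theta}\,\mathbb E_{\boldsymbol\xi}\mathbb E e^{\lambda N_{\boldsymbol\xi}}\le2e^{-2\lambda\theta+2\lambda^2\sigma^2}=2e^{-\theta^2/(2\sigma^2)}.$$

Outside this event, $\mathbb E_{\boldsymbol\xi}e^{\eta M_{\boldsymbol\xi}}\le e^{\eta(\Delta+2\theta)}\le e^{3/50}<6/5$. □

### 4.2 Proof of major results

#### 4.2.1 Sketch of proof

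*Step 1* We represent $\mathbf u$ by a vector $\mathbf v$ with at most $s$ nonzero entries and measure the progress of each round toward $\mathbf v$. Lemma 4 shows that the total progress is $O(s\ln(4Kp/s))$ for any sequence of cuts.

*Step 2* Lemma 5 bounds the progress of one round from below. The usual analysis of a subgradient method discards the gap $D$ between the cost and the cut at $\mathbf u$. We keep it. By Lemma 2, a cut that is steep on the support, or that forces a short step, has a large gap. This gap pays for the distortion caused by folding and for the short step.

*Step 3* If no iterate were within $\epsilon$ of $F(\mathbf u)$, the rounds would make average progress of order $\eta\epsilon$. After $T$ rounds this contradicts Step 1.

#### 4.2.2 Two key lemmas

For $i\in\mathcal S$, let $k(i)$ be the smallest $k\le K$ with $u_i/\rho_k\ge2$, and let $k(i)=K$ if there is no such $k$. Put $v_i:=u_i/\rho_{k(i)}$. Since $u_i\le R/2=\rho_1$, we have

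$$0<v_i<4,\qquad\text{and}\qquad v_i<2\ \text{ only if }\ k(i)=K.\tag{18}$$

In this subsection we assume that

$$(i,k(i))\in\mathcal A\quad\text{for all }i\in\mathcal S.\tag{19}$$

Let $\mathbf v\in\mathbb R^{\mathcal A}$ have the entry $v_i$ at $(i,k(i))$ and zeros elsewhere. Then $\mathbf A\mathbf v=\mathbf u$, so $\mathbf v\in\mathcal Z$. Define the progress of round $t$ by

$$\Pi_t:=\tau_t\langle\mathbf g^t,\mathbf A\mathbf z^t\rangle+\sum_{i\in\mathcal S}v_i\ln(1-\tau_t\rho_{k(i)}g^t_i).$$

The first lemma is the potential argument for Prod [5], adapted to the constraint set $\mathcal Z$.

**Lemma 4** *If (19) holds, then $\sum_{t=1}^T\Pi_t\le5s\ln(4Kp/s)$.*

*Proof* Write $a$ for a pair $(i,k)$, and let $\mu^t_a:=1-\tau_t\rho_kg^t_i$. Fix $\mathbf z\in\mathcal Z$. The derivative of $\psi_t$ at $\mathbf z^t$ in the direction $\mathbf z-\mathbf z^t$ is nonnegative. It would equal $-\infty$ if $z^t_a=0<z_a$ for some $a$. So $\mathbf z$ vanishes wherever $\mathbf z^t$ does, and, summing over the support of $\mathbf z^t$,

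$$\sum_a(z_a-z^t_a)\ln(z^t_a/w^t_a)\ge0.$$

Equivalently, $\psi_t(\mathbf z)-\psi_t(\mathbf z^t)\ge\sum_a[z_a\ln(z_a/z^t_a)-z_a+z^t_a]$. Now $\psi_{t+1}(\mathbf z)=\psi_t(\mathbf z)-\sum_az_a\ln\mu^t_a$, and $z\ln(z/y)-z\ge-y$ for all $z\ge0$ and $y>0$. Therefore

$$\psi_{t+1}(\mathbf z)-\psi_t(\mathbf z^t)\ge\sum_a\Big[z_a\ln\frac{z_a}{z^t_a\mu^t_a}-z_a+z^t_a\Big]\ge\sum_az^t_a(1-\mu^t_a)=\tau_t\langle\mathbf g^t,\mathbf A\mathbf z^t\rangle.$$

Take $\mathbf z=\mathbf z^{t+1}$ for $t<T$ and $\mathbf z=\mathbf v$ for $t=T$, and sum over $t$. Since $\psi_{T+1}(\mathbf v)=\psi_1(\mathbf v)-\sum_t\sum_av_a\ln\mu^t_a$, we obtain $\sum_t\Pi_t\le\psi_1(\mathbf v)-\psi_1(\mathbf z^1)$. Finally, $\psi_1(\mathbf v)\le4s\ln(4Kp/s)$ by (18), and $\psi_1(\mathbf z^1)\ge-\sum_aw^1_a\ge-s$. □

**Lemma 5** *Let (19) hold, and suppose that $W=W^t$ satisfies*

$$\mathbb E_{\boldsymbol\xi}e^{\eta M_{\boldsymbol\xi}(W)}\le\tfrac65,\qquad\max_{(i,k)\in\mathcal A}f(\rho_k\mathbf e_i,W)+f(2\mathbf u,W)-2f(\mathbf u,W)\le10\theta.\tag{20}$$

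*Put $U(W):=\Lambda(W)^2+3\rho_K^2L(W)^2+V^2$. Then*

$$\Pi_t\ge\eta y-\eta^2U(W)\qquad\text{for every }y\le\min\{f(\mathbf x^t,W)-f(\mathbf u,W),\ 3\theta\}.$$

*Proof* Write $\tau=\tau_t$ and $\mathbf g=\mathbf g^t$. Let $\ell$ be the cut $f(\mathbf x^t,W)+\langle\mathbf g,\cdot-\mathbf x^t\rangle$, and let $D$ be as in Lemma 2. With $r:=f(\mathbf x^t,W)-f(\mathbf u,W)$, we have $\langle\mathbf g,\mathbf x^t-\mathbf u\rangle=r+D$.

By (10), $\tau\rho_{k(i)}g_i\le1/2$ for all $i\in\mathcal S$. Lemma 1 and (18) therefore give

$$-\sum_{i\in\mathcal S}v_i\ln(1-\tau\rho_{k(i)}g_i)\le\tau\langle\mathbf g,\mathbf u\rangle+\sum_{i\in\mathcal S}\ln\cosh(\tau u_ig_i)+2\eta^2\rho_K^2L(W)^2.$$

The error from the inexact master solution is

$$\tau|\langle\mathbf g,\mathbf A\mathbf z^t-\mathbf x^t\rangle|\le\eta\delta L(W)\le\eta^2\big(V^2+\rho_K^2L(W)^2\big).$$

Combining the two estimates,

$$\Pi_t\ge\tau r-J-\eta^2\big(3\rho_K^2L(W)^2+V^2\big),\qquad J:=-\tau D+\sum_{i\in\mathcal S}\ln\cosh(\tau u_ig_i).\tag{21}$$

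We claim that

$$J\le\eta^2\Lambda(W)^2-\min\{\tau D/2,\ 1/5\}.\tag{22}$$

Suppose first that $\tau D\le1/2$. By $\ln\cosh x\le x^2/2$ and Lemma 2(b),

$$J\le-\tau D+\tfrac12\tau^2(\Lambda+D)^2\le-\tau D+\tau^2D^2+\eta^2\Lambda^2\le\eta^2\Lambda^2-\tau D/2.$$

Suppose next that $\tau D>1/2$. We have $\prod_i\cosh(\tau u_ig_i)=\mathbb E_{\boldsymbol\xi}\cosh(\tau\langle\mathbf g\circ\mathbf u,\boldsymbol\xi\rangle)$. By Lemma 2(a), the bound $M_{\boldsymbol\xi}\ge0$, and (20),

$$e^J\le e^{-\tau D}\,\mathbb E_{\boldsymbol\xi}\cosh\big(\tau(M_{\boldsymbol\xi}+D)\big)\le\tfrac12\big(\mathbb E_{\boldsymbol\xi}e^{\eta M_{\boldsymbol\xi}}+e^{-2\tau D}\big)\le\tfrac12\big(\tfrac65+e^{-1}\big)<e^{-1/5}.$$

This proves (22).

By (21), it remains to show that $\tau r-J\ge\eta y-\eta^2\Lambda^2$. If $\tau=\eta$, this follows from (22) and $r\ge y$. If $\tau<\eta$, then $\tau\rho_kg_i=1/2$ for some $(i,k)\in\mathcal A$. Lemma 2(c) and (20) give

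$$\tfrac12\le10\eta\theta+2\tau D=\tfrac15+2\tau D.$$

Thus $\tau D/2\ge3/40$, and (22) yields $J\le\eta^2\Lambda^2-3/40$. On the other hand, $\tau r\ge\tau y\ge\eta y-3\eta\theta=\eta y-3/50$. Since $3/40>3/50$, the proof is complete. □

#### 4.2.3 Proof of Proposition 1

Let $\mathcal E_1$ be the event on which both of the following hold:

- For $t=0,\dots,T$, we have $|\nu(\mathbf x,W^t)|\le\theta$ at the $Kp$ points $\rho_k\mathbf e_i$ and at $\mathbf 0$, $\mathbf u$ and $2\mathbf u$.
- For $t=1,\dots,T$, we have $|\nu(\mathbf x^t,W^t)|\le\theta$ and $\mathbb E_{\boldsymbol\xi}e^{\eta M_{\boldsymbol\xi}(W^t)}\le6/5$.

The point $\mathbf x^t\in\mathcal X$ is independent of $W^t$. With $b:=\theta/\sigma$, it follows from (15) and Lemma 3(b) that

$$\mathbb P[\mathcal E_1^c]\le2(T+1)(Kp+5)e^{-b^2/2}.$$

Since $\theta\ge\sigma^2/\epsilon$, we have $\theta/\epsilon\le b^2$. Also $5s\ln(4Kp/s)+\ln(4/\alpha)\le24Kp/\alpha$. Hence $T\le1+2400\,b^2Kp/\alpha$, and

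$$\mathbb P[\mathcal E_1^c]\le c_5\frac{(Kp)^2}\alpha e^{-b^2/4}\le c_5\frac{(Kp)^2}\alpha\Big(\frac\alpha{eKp}\Big)^{c_1^2/4},$$

where $c_5$ does not depend on $c_1$. We fix $c_1$ so large that the last bound is at most $\alpha/4$.

*The screening is correct on $\mathcal E_1$.* By convexity and (5),

$$F(\mathbf 0)\ge2F(\mathbf u)-F(2\mathbf u)\ge F(\mathbf u)-\Delta.$$

Let $i\in\mathcal S$. If $v_i\ge2$, then $\rho_{k(i)}\mathbf e_i\in\mathbb B$, so $F(\rho_{k(i)}\mathbf e_i)-F(\mathbf 0)\le2\Delta\le\theta$. If $v_i<2$, then $k(i)=K$, and the same difference is at most $\rho_KL\le\theta$ by (8). The noise adds at most $2\theta$, so (19) holds.

Conversely, every $(i,k)\in\mathcal A$ satisfies $F(\rho_k\mathbf e_i)\le F(\mathbf 0)+5\theta$. For $t\ge1$, the left side of the second inequality in (20) is thus at most

$$F(\mathbf 0)+F(2\mathbf u)-2F(\mathbf u)+9\theta\le2\Delta+9\theta\le10\theta.$$

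So (20) holds in every round.

*The accumulated noise is small.* Define

$$Y_t:=\eta[\nu(\mathbf u,W^t)-\nu(\mathbf x^t,W^t)]+\eta^2U(W^t).$$

Both $\Lambda(W)$ and $\rho_KL(W)$ have subgaussian norm at most $V$. By convexity of the exponential,

$$\mathbb E\exp\big(U/(5V^2)\big)\le\tfrac15\cdot2+\tfrac35\cdot2+\tfrac15e<e.$$

As $10\eta^2V^2\le1$, Jensen's inequality gives $\mathbb E\exp(2\eta^2U)\le\exp(10\eta^2V^2)$. Using (16) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E[e^{Y_t}\mid W^0,\dots,W^{t-1}]\le\exp(4\eta^2\sigma^2+5\eta^2V^2)\le e^{\eta\epsilon/2}.$$

The last step uses $\sigma\le V$ and $\eta V^2\le\epsilon/50$. By iterated conditioning and Markov's inequality, the event

$$\mathcal E_2:=\Big\{\sum_{t=1}^TY_t<\frac{T\eta\epsilon}2+\ln\frac4\alpha\Big\}$$

has probability at least $1-\alpha/4$.

*Some iterate is accurate on $\mathcal E_1\cap\mathcal E_2$.* Suppose instead that $F(\mathbf x^t)>F(\mathbf u)+\epsilon$ for all $t$. Then $y=\epsilon+\nu(\mathbf x^t,W^t)-\nu(\mathbf u,W^t)$ is admissible in Lemma 5, so $\Pi_t\ge\eta\epsilon-Y_t$. Summing over $t$ gives

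$$\sum_{t=1}^T\Pi_t>\frac{T\eta\epsilon}2-\ln\frac4\alpha\ge5s\ln\frac{4Kp}s,$$

which contradicts Lemma 4.

*The selection succeeds.* The last $m$ scenarios are independent of the iterates. With probability at least $1-2Te^{-m\epsilon^2/(8\sigma^2)}\ge1-\alpha/4$, each of the $T$ average costs is within $\epsilon/2$ of its mean. In that case $F(\mathbf x^*)\le\min_tF(\mathbf x^t)+\epsilon$. A union bound over the three events proves (11).

Finally, $T$ is bounded by a constant multiple of the product in (12). Since $\ln T\le2\ln(V/\epsilon)+T\epsilon^2/V^2$, we also have

$$m\le1+8T+\frac{8V^2}{\epsilon^2}\ln\frac{8V^2}{\alpha\epsilon^2}.$$

This proves (12). □

#### 4.2.4 Proof of Theorem 3

Let $d:=\lfloor p/s\rfloor\ge4$ and $\beta:=8\epsilon\le1/2$. Divide $sd$ of the variables into blocks $\mathbf x_1,\dots,\mathbf x_s$ of size $d$, and ignore the others. Choose hidden indices $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,d\}$.

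A scenario $W=(b,\boldsymbol\omega)$ consists of a uniformly chosen block $b$ and independent bits $\omega_1,\dots,\omega_d$. The bit $\omega_{j_b}$ has mean $1/2+\beta$, and the others have mean $1/2$. Set

$$f(\mathbf x,W):=(1-\langle\boldsymbol\omega,\mathbf x_b\rangle)_++\frac1s\sum_{b'=1}^s(\|\mathbf x_{b'}\|_1-1)_+.$$

Write $\mathbf x_b=t_b\boldsymbol\pi_b$, where $t_b\ge0$ and $\boldsymbol\pi_b$ is a probability vector. Put $\gamma_b:=1/2+\beta\pi_{b,j_b}\in[0,1]$. Then

$$F(\mathbf x)\ge\frac1s\sum_b\big[1-t_b\gamma_b+(t_b-1)_+\big]\ge\frac1s\sum_b(1-\gamma_b)=\frac12-\beta+\beta Y(\mathbf x),$$

where $Y(\mathbf x):=\frac1s\sum_b(1-\pi_{b,j_b})\in[0,1]$. The vector $\mathbf u$ with ones at the hidden indices has cost $1/2-\beta$, so it is optimal. The random part of $f$ lies in $[0,1]$, we have $0\le F\le2$ on $\mathbb B$, and $f(\cdot,W)$ is $2\sqrt p$-Lipschitz. Hence the instance belongs to $\mathcal C(p,s)$.

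Compare the law of the sample with the law in which all bits of block $b$ are fair. The Kullback–Leibler divergence of a bit of mean $1/2+\beta$ from a fair bit is at most $4\beta^2$. So the mutual information between $j_b$ and the sample is at most $4\beta^2n/s\le\frac14\ln d$.

Given the output $\mathbf x$ of the method, guess $j_b$ by drawing from $\boldsymbol\pi_b$. Fano's inequality gives

$$\mathbb E\,\pi_{b,j_b}\le\frac{\frac14\ln d+\ln2}{\ln d}\le\frac34.$$

Thus $\mathbb EY\ge1/4$, which implies $\mathbb P[Y>1/8]\ge1/7$. The same bound holds for some fixed choice of the hidden indices. When $Y>1/8$, the suboptimality exceeds $\beta/8=\epsilon$. □

#### 4.2.5 Proof of Theorem 4

Put $\kappa:=(p-1)/4\ge24n$ and $c(\mathbf x):=\frac14\|\mathbf x\|_1+\frac14x_1$. We use three kinds of instances.

(i) The deterministic cost $f^0(\mathbf x):=\frac14\|\mathbf x\|_1$, whose minimizer is $\mathbf 0$.

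(ii) For $I\subseteq\{2,\dots,p\}$ and $i\in\{2,\dots,p\}\setminus I$, the deterministic cost

$$f^{I,i}(\mathbf x):=c(\mathbf x)+\tfrac12(1-x_i)_++\max_{j\in I}(1-x_i-\kappa x_j)_+,$$

where an empty maximum is $0$. On $[0,1]^p$ we have $f^{I,i}(\mathbf x)\ge\frac14+\frac14(1-x_i)$, and $f^{I,i}(\mathbf e_i)=\frac14$.

(iii) The random cost (4). Dropping the positive part shows that $F(\mathbf x)\ge\frac12+\frac12(1-x_1)$, and $F(\mathbf e_1)=\frac12$.

Each instance is a two-stage linear program with a minimizer that has at most one nonzero entry. Its random part lies in $[0,1]$, inequality (5) holds with $\Delta=5/4$, and its Lipschitz constant is at most $p/2$. So all of them belong to $\mathcal C(p,1)$.

Suppose that no instance of kind (i) or (ii) has a local minimizer satisfying (14). We show that instance (iii) then has one. Define

$$\Psi_I(\mathbf x):=\Phi(\mathbf x)+c(\mathbf x)+\max_{j\in I}(1-\kappa x_j)_+,\qquad\phi(I):=\min_{[0,1]^p}\Psi_I.$$

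All minima in this proof are attained, by lower semicontinuity. We first prove that

$$\phi(I\cup\{i\})\le\phi(I)+\frac3{2\kappa}.\tag{23}$$

Let $\mathbf y$ minimize $\Psi_I$. If $y_i\ge1/\kappa$, then $\Psi_{I\cup\{i\}}(\mathbf y)=\Psi_I(\mathbf y)$, and (23) follows.

Otherwise, let $\mathbf x$ minimize $f^{I,i}+\Phi$ over the slab $\{\mathbf x\in[0,1]^p:x_i\le1/\kappa\}$, which contains both $\mathbf 0$ and $\mathbf y$. If $x_i<1/\kappa$, then $\mathbf x$ is a local minimizer on $[0,1]^p$. It is no worse than $\mathbf 0$, and its suboptimality is at least $\frac14(1-1/\kappa)>\frac1{16}$. This was excluded, so $x_i=1/\kappa$. On the slab,

$$\Psi_I+\tfrac12-\tfrac3{2\kappa}\le f^{I,i}+\Phi\le\Psi_I+\tfrac12.$$

Therefore $\Psi_{I\cup\{i\}}(\mathbf x)=\Psi_I(\mathbf x)\le\Psi_I(\mathbf y)+\frac3{2\kappa}$, which proves (23).

Next, let $\mathbf y^0$ minimize $f^0+\Phi$, with value $\phi_0$. By our supposition on instance (i), $\frac14\|\mathbf y^0\|_1\le\frac1{16}$. Hence $\phi(\emptyset)\le\phi_0+\frac14y^0_1\le\phi_0+\frac1{16}$.

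Now take any sample of instance (iii), and let $I:=\{W^1,\dots,W^n\}$. For every $\mathbf x\in[0,1]^p$,

$$\phi_0+\tfrac14x_1\le(F_n+\Phi)(\mathbf x)\le\Psi_I(\mathbf x).$$

Applying (23) at most $n$ times, we find that every global minimizer $\mathbf x^*$ of $F_n+\Phi$ satisfies

$$\phi_0+\tfrac14x^*_1\le\phi(I)\le\phi_0+\frac1{16}+\frac{3n}{2\kappa}\le\phi_0+\frac18.$$

Thus $x^*_1\le1/2$, so the suboptimality of $\mathbf x^*$ is at least $1/4$ and (14) holds.

In every case, the local minimizer that this argument produces has a finite objective value. If $\Phi$ is convex, it is therefore a global minimizer. □

## 5 Some discussions on computing the FCA solution

The screening takes $Kp+1$ cost evaluations on a single scenario. Step 2 takes $T$ subgradient evaluations, and the selection takes $Tm$ cost evaluations. For a two-stage linear program, each evaluation is one second-stage solve.

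The remaining work consists of the $T$ master problems (9). Each has at most $Kp$ variables and a separable objective. On $[0,4]^{\mathcal A}$, this objective is strongly convex with modulus $1/4$. Moreover, $\mathbf A$ has operator norm at most $R$. Consequently, any $\mathbf z\in\mathcal Z$ whose objective gap is at most $\delta':=\delta^2/(8R^2)$ gives an admissible point $\mathbf x^t=\mathbf A\mathbf z$. The required accuracy and the coefficients satisfy

$$\ln(1/\delta')=O\big(K+\ln(\theta/V)\big),\qquad|\ln w^t_{ik}|\le\ln(Kp)+\sum_{j<t}\ln\big(2+\eta RL(W^j)\big).$$

Suppose that $R$ is rational and that $\mathcal X$ is a rational polytope, given by its inequalities or by a separation oracle. Then the same is true of $\mathcal Z$. The ellipsoid method finds an admissible point with a number of operations polynomial in the size of the data and in $\ln(1/\delta')$ [10]. The total work is thus polynomial in $p$, $n$, the description of $\mathcal X$, and the logarithms of the radius and the Lipschitz constants. The same holds for other convex sets over which (9) can be solved in polynomial time. Under coordinate-wise constraints, (9) splits into $p$ problems with at most $K$ variables each.

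Unlike an RSAA solution, the output of the FCA need not be sparse. Under general constraints sparsity cannot be expected from a polynomial-time method, because approximating the sparsest solution of a linear system within a constant factor is already NP-hard [3].

## 6 Conclusion

A convex SP with a sparse solution can be solved in polynomial time from a sample whose size is governed by the noise in the cost values and by the variation of the expected cost on the unknown support. Nonsmooth recourse and coupling constraints cost no additional samples, and large subgradients cost only an iterated logarithm. For bounded recourse the resulting bound is minimax optimal in the range of Remark 3. No fixed penalty gives a comparable guarantee for the local solutions of the SAA.

Our analysis requires convexity and subgaussian noise, and it requires the cost to be defined on a box containing $2\mathbf u$. We do not know whether the term $\Delta/\epsilon$ in (12) is necessary for polynomial-time methods.
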